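# The Number of Optimal Bases of Perturbed Chance-Constrained E-Models and Other Multiparametric Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric algorithms for the chance-constrained E-model terminate because the number of bases is finite. This paper bounds that number after a small random perturbation, for any number of parameters and arbitrary convex functions. Let $m$ linear inequalities have normals of length at most 1, and let their right-hand sides and the linear cost carry independent normal errors of standard deviation $\sigma$. We first prove an isolation theorem: the expected number of bases within $\varepsilon$ of optimality is at most $(1+\sqrt{2e\varepsilon}/\sigma)^m$. Next let $k$ convex functions with values in unit intervals enter the objective with weights in $[0,1]$. In expectation, at most $(3+7m/(\sigma\sqrt k))^k$ bases are optimal for some choice of weights. For fixed $k$, linear programs attain this order when $m$ lies between constant multiples of $\log(1/\sigma)$ and $\sigma^{-2}$. An algorithm computes a short list containing all these bases. It is applied to perturbed E-models on bounded domains and to perturbed quadratic programs over polytopes with few negative eigenvalues.

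## 1. Introduction

The E-model of chance-constrained programming [6] maximizes an expected return subject to inequalities that must hold with prescribed probabilities. Ishii, Shiode, Nishida and Iguchi [9] solved the case of one normal chance constraint. They exchange the objective with the constraint, embed the result in a two-parameter family of quadratic programs, and search among the optimal bases of that family. They ask for algorithms for more general problems.

Their finiteness proof gives no useful bound on the number of bases. In the worst case none is available, since parametric linear and quadratic programs can have exponentially many [8, 17]. Several chance constraints bring several parameters and nonquadratic functions. This paper asks how many bases such a family has once its data are slightly perturbed.

For one parameter, polynomial smoothed bounds are known for linear programs [2, 23] and for the lasso [13], with a perturbed matrix. Kelner and Spielman [12] and Bach, Black, Huiberts and Kafer [1] leave the matrix fixed and randomize the right-hand side and an objective. Their model is closest to ours. For several parameters, the smoothed bounds known to us require discreteness. They concern projections of polytopes with small integer vertices [11] or Pareto sets of integer programs [5, 15].

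We obtain the order $(m/\sigma)^k$ for convex programs with $m$ perturbed rows of length at most 1, a perturbed linear cost, and a fixed number $k$ of weighted functions whose weights and values are bounded. The bound involves no dimension, curvature or condition number. The main tool is a continuous counterpart of the isolation lemmas of [3, 16]. Earlier results in that direction are generic nondegeneracy [24], which is qualitative, and the smoothed analysis of termination for one linear program [22]. Our proof combines the shattering lemma [18] with Minty's change of coordinates [14].

Section 2 formulates the problems. Section 3 proves the isolation theorem, and Section 4 turns it into Algorithm 1. Section 5 gives the main Algorithm 2, the bound for $k$ parameters and the applications. The example of Section 6 shows that this bound has the right order in both $m$ and $\sigma$, in the range stated there. Section 7 concludes.

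## 2. Problem Formulation

Consider the following problem.

$$\text{P:}\quad \text{Maximize } E(c^Tx)\quad\text{subject to}\quad \mathrm{Prob}\{a_j^Tx\le b_j\}\ge\alpha_j\ \ (j=1,\dots,k),\quad Ax\le B,\quad x\in X.$$

The set $X\subseteq\mathbb R^n$ is closed and convex. The matrix $A$ has rows $A_1,\dots,A_m$, scaled so that $\|A_i\|\le1$. Unmarked norms are Euclidean for vectors and spectral for matrices.

For each $j$, the coefficients $a_j\sim N(\bar a_j,W_j)$ and $b_j\sim N(\bar b_j,v_j)$ are independent, and $\frac12\le\alpha_j<1$. Let $K_j\ge0$ be the standard normal quantile of $\alpha_j$, let $\bar c=E(c)$, and put

$$s_j(x)=(v_j+x^TW_jx)^{1/2},\qquad r_0(x)=-\bar c^Tx,\qquad r_j(x)=\bar a_j^Tx+K_js_j(x).$$

For $l=0,\dots,k$ define the convex program

$$\mathrm P_l(\mu):\quad\text{Minimize } r_l(x)\quad\text{subject to}\quad r_j(x)\le\mu_j\ \ (j\ne l),\quad Ax\le B,\quad x\in X.$$

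The deterministic equivalent of P is $\mathrm P_0(\bar b)$. For $k=1$, problem $\mathrm P_1$ is the subsidiary problem of [9].

All these problems will be compared with problems of the form

$$\mathrm Q(f):\quad\text{Minimize } f(x)+g^Tx\quad\text{subject to}\quad Ax\le B,\quad x\in X,$$

where $f$ is real-valued and continuous on $X$.

**Definition.** A set $S\subseteq\{1,\dots,m\}$ is an *optimal basis* of one of these problems if some feasible $x$ satisfies $A_ix=B_i$ for $i\in S$ and is optimal even after the rows outside $S$ are deleted. We call $x$ a *witness*.

No linear independence or uniqueness is required. In a convex program, the set of rows active at any optimal solution is an optimal basis. So is the set of rows with nonbasic slacks in an optimal Kuhn–Tucker tableau.

**Assumption 1.** The vectors $B$ and $g$ are independent and normal, with arbitrary means and with covariance matrices at least $\sigma_1^2I$ and $\sigma_2^2I$, where $\sigma_1,\sigma_2>0$. The other data are fixed. We write $\sigma=\sqrt{\sigma_1\sigma_2}$.

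From now on, expectations refer to the perturbation of the data. By conditioning on the surplus noise, we may take the covariances to be exactly $\sigma_1^2I$ and $\sigma_2^2I$ in the proofs.

A sign constraint can be included among the rows, where its bound is perturbed. It can also be placed in $X$, where it stays exact but is not recorded in a basis.

## 3. Subsidiary Problem Q(f) and Its Nearly Optimal Bases

For $S\subseteq\{1,\dots,m\}$ define

$$U(S)=\inf\{f(x)+g^Tx: x\in X,\ Ax\le B,\ A_ix=B_i\ (i\in S)\},$$

$$L(S)=\inf\{f(x)+g^Tx: x\in X,\ A_ix\le B_i\ (i\in S)\}.$$

Both are Borel functions of $(B,g)$, as one sees by exhausting $X$ with compact sets. Both are nondecreasing in $S$. If $V$ is the optimal value of $\mathrm Q(f)$, then $L(S)\le V\le U(S)$.

Call $S$ an *$\varepsilon$-basis* if $U(S)$ and $L(S)$ are finite and $U(S)-L(S)\le\varepsilon$. Let $\mathcal S(f,\varepsilon)$ be the family of $\varepsilon$-bases. Write $A_J$ for the submatrix with rows in $J$, and $\chi_j^2$ for a chi-square variable with $j$ degrees of freedom.

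**Theorem 1.** Under Assumption 1, for every continuous $f$ and every $\varepsilon>0$,

$$E\,|\mathcal S(f,\varepsilon)|\ \le\ 1+\sum_{J\ne\emptyset}\mathrm{Prob}\Big\{\chi^2_{|J|}\le\frac{2\varepsilon\|A_J\|}{\sigma^2}\Big\}\ \le\ \Big(1+\frac{\sqrt{2e\varepsilon}}{\sigma}\Big)^m.\tag{3.1}$$

**Proof:** A family *shatters* $J$ if every subset of $J$ equals $S\cap J$ for some member $S$. Every family shatters at least as many sets as it has members (Appendix 1). For the first inequality, it therefore suffices to bound the probability that $\mathcal S(f,\varepsilon)$ shatters a given $J\neq\emptyset$.

If it does, there are $\varepsilon$-bases $S_1\supseteq J$ and $S_2\subseteq J^c$. Hence

$$U(J)\le U(S_1)\le V+\varepsilon,\qquad L(J^c)\ge L(S_2)\ge V-\varepsilon.$$

All these numbers are finite, and

$$U(J)\le L(J^c)+2\varepsilon.\tag{3.2}$$

If $A_J=0$, finiteness forces $B_J=0$, which has probability zero. Assume $A_J\ne0$, and put $s=\sigma_2/\|A_J\|$. Since $s^2A_J^TA_J\preceq\sigma_2^2I$, we can write

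$$g=g'+A_J^T\beta,\qquad\beta\sim N(0,s^2I),$$

with $g'$, $\beta$ and $B$ independent. Condition on $g'$ and on the $B_i$ with $i\notin J$. This fixes the function

$$\psi(u)=\inf\{f(x)+g'^Tx: x\in X,\ A_ix\le B_i\ (i\notin J),\ A_Jx=u\}.$$

We have $U(J)=\psi(B_J)+\beta^TB_J$ and $L(J^c)=\inf_u\{\psi(u)+\beta^Tu\}$.

Suppose that $(u,\beta)$ and $(u',\beta')$ are two values of $(B_J,\beta)$ for which (3.2) holds with both sides finite. Then

$$\psi(u)+\beta^Tu\le\psi(u')+\beta^Tu'+2\varepsilon,\qquad \psi(u')+\beta'^Tu'\le\psi(u)+\beta'^Tu+2\varepsilon.$$

Addition eliminates $\psi$ and gives

$$(\beta-\beta')^T(u-u')\le4\varepsilon.\tag{3.3}$$

Now write

$$B_J=E(B_J)+\sigma_1\frac{y+z}{\sqrt2},\qquad \beta=s\,\frac{y-z}{\sqrt2},$$

where $y$ and $z$ are independent standard normal vectors, and condition on $z$ too. Inequality (3.3) becomes $\sigma_1s\|y-y'\|^2\le8\varepsilon$. Thus the admissible values of $y$ form a set of diameter at most $2\rho$, where

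$$\rho^2=\frac{2\varepsilon}{\sigma_1s}=\frac{2\varepsilon\|A_J\|}{\sigma^2}.$$

Let $D$ be the closed convex hull of this set. Then $\frac12D+\frac12(-D)$ lies in the ball of radius $\rho$ about the origin. The standard normal measure is symmetric and logarithmically concave [20], so the measure of $\frac12D+\frac12(-D)$ is at least that of $D$. Therefore $\mathrm{Prob}\{y\in D\}\le\mathrm{Prob}\{\chi^2_{|J|}\le\rho^2\}$. This proves the first inequality.

For the second, let $t=2\varepsilon/\sigma^2$ and $j=|J|$. We have $\|A_J\|\le\sqrt j\le j$, and Markov's inequality gives

$$\mathrm{Prob}\{\chi_j^2\le tj\}\le e^{j/2}E\,e^{-\chi_j^2/(2t)}=e^{j/2}(1+1/t)^{-j/2}\le(et)^{j/2}.$$

Sum over $J$ by the binomial theorem. □

**Remark 1.** The first bound in (3.1) is sharp up to a factor 2 in $\varepsilon$. Take $X=\mathbb R^m$, $A=I$, $f=\frac12\|x\|^2$, and $B,g\sim N(0,\sigma^2I)$. If $S$ differs from the optimal active set exactly on $J$, then $U(S)-L(S)=\frac12\sum_{i\in J}(B_i+g_i)^2$. Hence

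$$E\,|\mathcal S(f,\varepsilon)|=1+\sum_{J\ne\emptyset}\mathrm{Prob}\{\chi^2_{|J|}\le\varepsilon/\sigma^2\}.$$

Theorem 1 controls all objectives near $f$ at once, including those chosen after the perturbation is seen.

**Corollary 1.** Suppose a class $\mathcal F$ of continuous convex functions on $X$ is covered, in the supremum norm, by $M$ balls of radius $\sigma^2/(11m^2)$ with continuous centers. Under Assumption 1, the expected number of sets that are optimal bases of $\mathrm Q(f')$ for some $f'\in\mathcal F$ is at most $eM$.

**Proof:** Put $\varepsilon=\sigma^2/(2em^2)$, so the radius is less than $\varepsilon/2$. If $|f-f'|\le\varepsilon/2$, replacing $f'$ by $f$ changes each of $U(S)$ and $L(S)$ by at most $\varepsilon/2$. Thus every optimal basis of $\mathrm Q(f')$ lies in $\mathcal S(f,\varepsilon)$. Each center contributes at most $(1+1/m)^m<e$ in expectation. □

## 4. Algorithm 1 for Listing the Nearly Optimal Bases

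Let $f$ be convex. We measure work by the number of convex programs solved. To solve one means here to find its value within $\varepsilon/4$, or to report that the value is infinite.

**[Algorithm 1]**

*Step 1:* Set $\mathcal L_0\leftarrow\{\emptyset\}$ and $i\leftarrow1$.

*Step 2:* For each $T\in\mathcal L_{i-1}$ and each $S\in\{T,\ T\cup\{i\}\}$, compute $U(S)$ and $L(S\cup\{i+1,\dots,m\})$. Put $S$ in $\mathcal L_i$ if both are finite and their computed difference is at most $3\varepsilon/2$.

*Step 3:* If $i=m$, output $\mathcal L_m$. Otherwise set $i\leftarrow i+1$ and return to Step 2.

**Theorem 2.** The output of Algorithm 1 always contains $\mathcal S(f,\varepsilon)$. Put $M_\varepsilon=(1+2\sqrt{e\varepsilon}/\sigma)^m$. Under Assumption 1, the expected output size is at most $M_\varepsilon$, and the expected number of convex programs is at most $4mM_\varepsilon$.

**Proof:** (Validity) Let $S$ be an $\varepsilon$-basis and put $S_i=S\cap\{1,\dots,i\}$. Then

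$$L(S)\le L(S_i\cup\{i+1,\dots,m\})\le U(S_i)\le U(S).$$

By induction, $S_i\in\mathcal L_i$ for every $i$.

(Work) Condition on $B_{i+1},\dots,B_m$ and move those rows into $X$. Every member of $\mathcal L_i$ is a $2\varepsilon$-basis of the resulting problem with $i$ rows. Theorem 1 gives $E|\mathcal L_i|\le M_\varepsilon$. Each member of $\mathcal L_0,\dots,\mathcal L_{m-1}$ gives rise to four convex programs. □

## 5. Main Algorithm for Several Parameters

Let $f,h_1,\dots,h_k$ be continuous and convex on $X$. Fix numbers $\Lambda_j>0$ and closed intervals $I_j$ of lengths $H_j>0$. Let $\mathcal B$ be the family of all $S$ with the following property: for some $\nu\in\prod_j[0,\Lambda_j]$, the set $S$ is an optimal basis of $\mathrm Q(f+\sum_j\nu_jh_j)$, with a witness satisfying $h_j(x)\in I_j$ for every $j$.

Translate each $h_j$, multiply it by $\sqrt{\Lambda_j/H_j}$, and divide $\nu_j$ by the same factor. This changes no basis. We may thus assume that both $\nu_j$ and the witness value $h_j(x)$ lie in $[0,D_j]$, where $D_j=\sqrt{\Lambda_jH_j}$.

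Applying Corollary 1 to a grid of weights would give the exponent $2k$. To obtain $k$, we discretize $p=\nu-h(x)$, which combines the weights with the constraint levels. A similar change of parameter underlies Dudley's approximation of convex bodies [7]. Define the augmented Lagrangian

$$f_p(x)=f(x)+\tfrac12\|(h(x)+p)^+\|^2,$$

where $+$ denotes the coordinatewise positive part. This function is convex.

**Proposition 1.** Let $S$ be an optimal basis of $\mathrm Q(f+\nu^Th)$ with witness $x$, where $\nu\ge0$. Put $p=\nu-h(x)$. For every $p'$, the set $S$ is a $\frac12\|p'-p\|^2$-basis of $\mathrm Q(f_{p'})$.

**Proof:** Write $F(x)=f(x)+g^Tx$ and $\Delta=p'-p$, so that $h(x)+p'=\nu+\Delta$. For the objective $f_{p'}$, the point $x$ shows that

$$U(S)\le F(x)+\tfrac12\|\nu+\Delta\|^2.$$

Since $\nu\ge0$, every vector $y$ satisfies $\frac12\|y^+\|^2\ge\nu^Ty-\frac12\|\nu\|^2$. Hence, for $x'\in X$ satisfying the rows in $S$,

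$$\begin{aligned}f_{p'}(x')+g^Tx'&\ge F(x')+\nu^T(h(x')+p')-\tfrac12\|\nu\|^2\\&\ge F(x)+\nu^T(h(x)+p')-\tfrac12\|\nu\|^2\\&=F(x)+\tfrac12\|\nu\|^2+\nu^T\Delta.\end{aligned}$$

The second inequality holds because $x$ is a witness. This lower bound for $L(S)$ differs from the upper bound for $U(S)$ by $\frac12\|\Delta\|^2$. □

**[Algorithm 2]**

*Step 1:* Normalize as above. Set $\delta\leftarrow(\sigma/m)\sqrt{2k/e}$ and $\varepsilon\leftarrow k\delta^2/8$.

*Step 2:* Divide each $[-D_j,D_j]$ into $\lceil2D_j/\delta\rceil$ equal intervals. Let $G$ be the product of the $k$ sets of midpoints.

*Step 3:* Run Algorithm 1 on $f_{p'}$ for every $p'\in G$. Output the union of the lists.

**Theorem 3.** The output of Algorithm 2 always contains $\mathcal B$. Under Assumption 1, its expected size, and hence $E|\mathcal B|$, is at most

$$N=\prod_{j=1}^k\Big(3+\frac{7m}{\sigma}\sqrt{\frac{\Lambda_jH_j}{k}}\Big).$$

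The expected number of convex programs solved is at most $4mN$.

**Proof:** (Validity) For $S\in\mathcal B$, the vector $p=\nu-h(x)$ lies in $\prod_j[-D_j,D_j]$. Some $p'\in G$ therefore has $\frac12\|p'-p\|^2\le k\delta^2/8=\varepsilon$. Apply Proposition 1 and Theorem 2.

(Work) The grid does not depend on $(B,g)$. Since $\varepsilon=k^2\sigma^2/(4em^2)$, we have $M_\varepsilon=(1+k/m)^m\le e^k$. Thus

$$|G|M_\varepsilon\le\prod_{j=1}^k e\Big(1+\sqrt{2e}\,\frac{mD_j}{\sigma\sqrt k}\Big)\le N,$$

because $e<3$ and $e\sqrt{2e}<7$. Both claims follow from Theorem 2. □

We return to the E-model. When all its mean vectors are perturbed, no bound on Lagrange multipliers is needed.

Assume that $X$ is compact. For $j=0,\dots,k$, choose an interval $I_j\supseteq r_j(X)$ of positive length $H_j$, using only $X$ and the data of $r_j$. For example, if $X$ lies in a ball of radius $D$, one can take $H_0=2D\|\bar c\|$ and $H_j=2D(\|\bar a_j\|+K_j\|W_j\|^{1/2})$.

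**Theorem 4.** Let $X$ be compact. Let $B,\bar c,\bar a_1,\dots,\bar a_k$ be independent normal vectors, with covariance at least $\sigma_1^2I$ for $B$ and at least $\sigma_2^2I$ for the others. Suppose $E(H_j)\le H$ for all $j$. Then the expected number of sets that are optimal bases of $\mathrm P_l(\mu)$ for some $l$ and some $\mu\in\mathbb R^k$ is at most

$$N'=(k+1)\Big(3+\frac{7m}{\sigma}\sqrt{\frac Hk}\Big)^k.$$

A list containing them, of expected size at most $N'$, is found by solving at most $4mN'$ convex programs in expectation.

**Proof:** Let $S$ be such a basis, with witness $x$. Let $Y$ be the set of points of $X$ that satisfy the rows in $S$. No point of $Y$ makes all of $r_0,\dots,r_k$ strictly smaller than at $x$. Hence $r(x)$ lies outside the open convex set

$$\{y\in\mathbb R^{k+1}: y>r(x')\text{ for some }x'\in Y\}.$$

Separation gives a nonzero $\lambda\ge0$ such that $x$ minimizes $\lambda^Tr$ on $Y$. Scale $\lambda$ so that its largest coordinate, say $\lambda_q$, is 1.

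Then $S$ belongs to the family $\mathcal B$ for the following data. The vector $g$ is the linear coefficient of $r_q$, the function $f$ is the rest of $r_q$, the functions $h$ are the $r_j$ with $j\ne q$, and every $\Lambda_j$ is 1.

Run Algorithm 2 for each $q=0,\dots,k$. Conditional on the mean vectors with $j\ne q$, Theorem 3 applies. The lengths $H_j$ are independent and $E\sqrt{H_j}\le\sqrt H$. Averaging and summing over $q$ proves the claims. □

**Remark 2.** (i) For $k=1$, with the sign constraints among the perturbed rows, the whole value curve $z(\mu)$ of [9] involves at most $6+14m\sqrt H/\sigma$ optimal bases in expectation.

(ii) If $W_j$ is positive definite and $\bar a_j$ is the average of $M$ independent observations, it has the required form with $\sigma_2^2=\lambda_{\min}(W_j)/M$.

(iii) The probability levels may also vary. Let each $K_j$ range over $[0,K]$, and treat $s_1,\dots,s_k$ as additional functions $h$ with weights at most $K$. Suppose $H$ bounds the expected oscillation on $X$ of each linear term, and $K$ times the oscillation of each $s_j$. The same proof gives the bound $(k+1)(3+(7m/\sigma)\sqrt{H/(2k)})^{2k}$.

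The list can also solve nonconvex problems exactly. Quadratic programming is NP-hard with one negative eigenvalue [19], although approximation schemes exist for any fixed number of them [26].

**Theorem 5.** Let $Q_0$ be positive semidefinite, let $C$ have $k$ rows, and suppose that $Ax\le0$ implies $x=0$. Under Assumption 1, consider

$$\text{Minimize } q(x)=\tfrac12x^T(Q_0-C^TC)x+g^Tx\quad\text{subject to}\quad Ax\le B.$$

Suppose we are given fixed intervals $I_j$ of lengths $H_j>0$ which, with probability at least $1-2^{-m}$, contain $(Cx)_j$ for all $j$ and all feasible $x$. Then an algorithm always finds an exact global minimizer or detects infeasibility. It solves, exactly, an expected number

$$O\Big(m\prod_{j=1}^k\Big(3+\frac{7mH_j}{\sigma\sqrt k}\Big)\Big)$$

of linear and convex quadratic programs.

**Proof:** Test feasibility and the interval condition with $2k$ linear programs. If the interval condition fails, list all $2^m$ sets. This adds at most 1 to the expected list size.

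Otherwise let $u_j=\max I_j$ and run Algorithm 2 with

$$X=\mathbb R^n,\qquad f(x)=\tfrac12x^TQ_0x-u^TCx,\qquad h(x)=Cx,\qquad\Lambda_j=H_j.$$

Its subproblems are convex quadratic programs. Let $x^*$ be a global minimizer and put $\nu=u-Cx^*$. At $x^*$, the convex function $f+\nu^Th+g^Tx$ has the same gradient as $q$. Hence $x^*$ minimizes it on the polytope, and the active set of $x^*$ is listed.

For each listed $S$, use one linear program to seek a solution of

$$\nabla q(x)+A_S^Ty=0,\qquad y\ge0,\qquad A_Sx=B_S,\qquad Ax\le B.$$

All solutions for the same $S$ have equal value, since

$$q(x')-q(x)=\tfrac12(\nabla q(x)+\nabla q(x'))^T(x'-x)=-\tfrac12(y+y')^TA_S(x'-x)=0.$$

The best solution found is therefore a global minimizer. □

When $B$ has covariance $\sigma_1^2I$, the ranges of the $(Cx)_j$ over $\{x:A_ix\le E(B_i)+2\sigma_1\sqrt m\text{ for all }i\}$ satisfy the interval condition, because $me^{-2m}\le2^{-m}$.

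## 6. An Example

For fixed $k$, the following linear programs match Theorem 3 up to a constant factor.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $k\ge1$ and $0<\sigma<1$, and let $d$ be an integer with $\log_2(1/\sigma)\le d\le c/\sigma^2$. There is an instance of Theorem 3 with $X=\mathbb R^n$, linear $f$ and $h_j$, $m\le5kd$, $\Lambda_j=H_j=1$, and covariances $\sigma^2I$, for which

$$E|\mathcal B|\ge(cd/\sigma)^k.$$

We use a polytope with a long parametric path, and traverse that path repeatedly by means of a folding chain of the kind used in [17]. The order $d^{3/2}$ below is familiar from Borgwardt's average-case analysis [4].

**Proposition 2.** There are absolute constants $C_0,c_0>0$ such that, for every $d\ge2$ and $\sigma>0$, one can choose $w\in\mathbb R^d$ with $\|w\|\le1$ and $2d+1$ inequalities with normals of length at most 1, as follows. Add independent $N(0,\sigma^2)$ errors to the right-hand sides, and let $g_0\sim N(0,\sigma^2I)$ be independent of them. Let $Z$ count the vertices $y$ of the resulting polytope that satisfy $\|y\|\le C_0\sigma\sqrt d$ and minimize $(g_0+\theta w)^Ty$ for some $|\theta|\le C_0\sigma\sqrt d$. Then $E(Z)\ge c_0d^{3/2}$.

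The proof is in Appendix 2.

**Proof of Theorem 6:** It suffices to treat $k=1$. For general $k$, take $k$ copies on disjoint variables, each with its own weight. Their counts are independent and multiply.

(Construction) Let $t$ be the largest integer with

$$2^t\sigma(C_0\sqrt d+30)\le\tfrac12.$$

If $c$ is small enough, then $d\ge2$ and $1\le t\le d$. Put $\eta_i=6\sigma(t+1-i)$ for $0\le i\le t$, and define

$$\rho_t=C_0\sigma\sqrt d,\qquad\tau_i=\rho_i+\eta_i,\qquad\rho_{i-1}=2\tau_i\qquad(i=t,\dots,1).$$

Then $\rho_0=2^t\rho_t+\sum_{i=1}^t2^i\eta_i\le2^t\sigma(C_0\sqrt d+24)$ and $\eta_0\le6\sigma2^t$. Hence $\rho_0+\eta_0\le\frac12$.

The variables are $x_0,\dots,x_{t-1}$ and $y\in\mathbb R^d$. Write $x_t$ for $w^Ty$. The rows are those of Proposition 2, together with

$$\tfrac12(\pm x_{i-1}-x_i)\le\tfrac12\tau_i\qquad(i=1,\dots,t).$$

There are $2d+1+2t\le5d$ rows. Take $E(g)=0$ and

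$$f=-\tfrac12x_0+\sum_{i=1}^t\tau_ix_i,\qquad h=x_0,\qquad I_1=[-\tfrac12,\tfrac12].$$

After perturbation, the new rows read $\pm x_{i-1}-x_i\le\tau_i+\xi_i^\pm$, where $\xi_i^\pm$ has variance $4\sigma^2$. The random cost is $\sum_{i<t}\zeta_ix_i+g_0^Ty$. By Chebyshev's inequality, all the bounds $|\xi_i^\pm|<\eta_i$ and $|\zeta_i|<\eta_i$ hold with probability at least

$$1-\tfrac9{36}\sum_{j\ge1}j^{-2}>\tfrac12.$$

This event is independent of $Z$. Assume that it occurs. Fix a vertex $y$ counted by $Z$, its number $\theta$, and any signs $\omega_1,\dots,\omega_t\in\{\pm1\}$.

(Feasibility) We have $|x_t|\le\rho_t$. Define backwards

$$x_{i-1}=\omega_i(x_i+\tau_i+\xi_i^{\omega_i}).$$

If $|x_i|\le\rho_i$, then $|x_{i-1}|\le2\tau_i=\rho_{i-1}$. The row with sign $\omega_i$ is tight. The other row has slack $2(x_i+\tau_i)+\xi_i^++\xi_i^->0$. Thus the point is feasible, and $x_0\in I_1$.

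(Optimality) Put

$$\lambda_t=\tau_t-\theta,\qquad\lambda_i=\tau_i+\zeta_i+\omega_{i+1}\lambda_{i+1}\quad(1\le i<t),\qquad\nu=\tfrac12-\zeta_0-\omega_1\lambda_1.$$

Backward induction gives $0<\lambda_i\le\rho_{i-1}$, so $\nu\in[0,1]$. Add $\sum_i\lambda_i(\omega_ix_{i-1}-x_i)$ to the perturbed objective with weight $\nu$. The coefficients of $x_0,\dots,x_{t-1}$ cancel, leaving $(g_0+\theta w)^Ty$. Our vertex minimizes this function, and the rows carrying the multipliers $\lambda_i$ are tight. Hence our point is optimal.

Different pairs $(y,\omega)$ have different active sets. By the maximality of $t$,

$$E|\mathcal B|\ge\tfrac12\,2^tc_0d^{3/2}\ge\frac{c_0d^{3/2}}{8\sigma(C_0\sqrt d+30)}\ge\frac{cd}{\sigma}$$

for small enough $c$. □

## 7. Conclusion

After normal perturbation of the right-hand sides and the linear cost, only a constant expected number of bases lie within $(\sigma/m)^2$ of optimality. A finite approximation of a parametric family therefore captures all its exact optimal bases. For a fixed number $k$ of parameters with bounded ranges, this gives the order $(m/\sigma)^k$, together with an algorithm that covers E-models with several chance constraints.

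The results concern the perturbed problem, record only perturbed rows, and count convex programs rather than bit operations. The lower bound is for Theorem 3; we have not proved it when every mean vector is perturbed as in Theorem 4. It would be useful to record exact sign constraints as well, and to improve the dependence on $m$ when $m$ is much larger than $n$.

## References

[1] Bach, E., Black, A. E., Huiberts, S. and Kafer, S.: Beyond Smoothed Analysis: Analyzing the Simplex Method by-the-book. arXiv:2510.21613.

[2] Bach, E. and Huiberts, S.: Optimal Smoothed Analysis of the Simplex Method. *Proc. FOCS* (2025).

[3] Beier, R. and Vöcking, B.: Typical Properties of Winners and Losers in Discrete Optimization. *SIAM J. Comput.*, Vol. 35 (2006).

[4] Borgwardt, K. H.: *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[5] Brunsch, T. and Röglin, H.: Improved Smoothed Analysis of Multiobjective Optimization. *J. ACM*, Vol. 62 (2015).

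[6] Charnes, A. and Cooper, W. W.: Deterministic Equivalents for Optimizing and Satisficing under Chance Constraints. *Operations Research*, Vol. 11 (1963).

[7] Dudley, R. M.: Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *J. Approx. Theory*, Vol. 10 (1974).

[8] Gärtner, B., Jaggi, M. and Maria, C.: An Exponential Lower Bound on the Complexity of Regularization Paths. *J. Comput. Geom.*, Vol. 3 (2012).

[9] Ishii, H., Shiode, S., Nishida, T. and Iguchi, K.: An Algorithm for a Partially Chance-Constrained E-Model. *J. Oper. Res. Soc. Japan*, Vol. 22, No. 3 (1979).

[10] Kashin, B. S.: Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, Vol. 41 (1977).

[11] Kelner, J. A. and Nikolova, E.: On the Hardness and Smoothed Complexity of Quasi-Concave Minimization. *Proc. FOCS* (2007).

[12] Kelner, J. A. and Spielman, D. A.: A Randomized Polynomial-Time Simplex Algorithm for Linear Programming. *Proc. STOC* (2006).

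[13] Li, Y. and Singer, Y.: The Well Tempered Lasso. arXiv:1806.03190.

[14] Minty, G. J.: Monotone (Nonlinear) Operators in Hilbert Space. *Duke Math. J.*, Vol. 29 (1962).

[15] Moitra, A. and O'Donnell, R.: Pareto Optimal Solutions for Smoothed Analysts. *SIAM J. Comput.*, Vol. 41 (2012).

[16] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V.: Matching Is as Easy as Matrix Inversion. *Combinatorica*, Vol. 7 (1987).

[17] Murty, K. G.: Computational Complexity of Parametric Linear Programming. *Math. Programming*, Vol. 19 (1980).

[18] Pajor, A.: *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[19] Pardalos, P. M. and Vavasis, S. A.: Quadratic Programming with One Negative Eigenvalue Is NP-Hard. *J. Global Optim.*, Vol. 1 (1991).

[20] Prékopa, A.: Logarithmic Concave Measures with Application to Stochastic Programming. *Acta Sci. Math. (Szeged)*, Vol. 32 (1971).

[21] Schneider, R.: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

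[22] Spielman, D. A. and Teng, S.-H.: Smoothed Analysis of Termination of Linear Programming Algorithms. *Math. Programming*, Vol. 97 (2003).

[23] Spielman, D. A. and Teng, S.-H.: Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *J. ACM*, Vol. 51 (2004).

[24] Spingarn, J. E. and Rockafellar, R. T.: The Generic Nature of Optimality Conditions in Nonlinear Programming. *Math. Oper. Res.*, Vol. 4 (1979).

[25] Vaaler, J. D.: A Geometric Inequality with Applications to Linear Forms. *Pacific J. Math.*, Vol. 83 (1979).

[26] Vavasis, S. A.: Approximation Algorithms for Indefinite Quadratic Programming. *Math. Programming*, Vol. 57 (1992).

## Appendix 1. The Shattering Lemma

This is Pajor's form [18] of the Sauer–Shelah lemma: a family $\mathcal S$ of subsets of $\{1,\dots,m\}$ shatters at least $|\mathcal S|$ sets.

**Proof:** The case $m=0$ is immediate. For $m>0$, split $\mathcal S$ according to whether a member contains $m$, and delete $m$ from the members. By induction, each part shatters at least as many subsets of $\{1,\dots,m-1\}$ as it has members. A set shattered by either part is shattered by $\mathcal S$. If both parts shatter $J$, then $\mathcal S$ also shatters $J\cup\{m\}$. Thus the two counts add. □

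## Appendix 2. Proof of Proposition 2

By scaling, assume $\sigma=1$. All numbered constants are absolute and positive. We use three published facts.

**(a)** There is an absolute $\kappa>0$ such that every $\mathbb R^{2d}$ has a $d$-dimensional subspace $F$ with $\|y\|_1\ge\kappa\sqrt d\,\|y\|$ for all $y\in F\cup F^\perp$ (Kashin [10]). We identify $F$ isometrically with $\mathbb R^d$.

**(b)** For an edge of a polytope $\Pi$, let $\ell$ be its length. Let $\gamma$ be the standard normal measure of its normal cone, within the hyperplane orthogonal to the edge. For a standard normal vector $z$, the first intrinsic volume satisfies [21]

$$V_1(\Pi)=\sum_{\text{edges}}\gamma\,\ell=\sqrt{2\pi}\;E\max_{y\in\Pi}z^Ty.$$

**(c)** The section $F\cap[-1,1]^{2d}$ has volume at least $2^d$ (Vaaler [25]). Balls minimize $V_1$ among convex bodies of given volume (Urysohn's inequality [21]). Hence this section has $V_1\ge c_1d$.

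(The polytope) Put $T=1+3/\kappa$. Let $\Pi$ consist of the $y\in F$ satisfying

$$y_i\le B_i=T+\xi_i\quad(1\le i\le2d),\qquad-\frac1{\sqrt{2d}}\sum_iy_i\le6\sqrt d+T\sqrt{2d}+\xi_0,$$

where the $\xi_i$ are independent standard normal variables. This set is bounded. Almost surely, no point makes more than $d$ rows tight.

With probability at least $2/3$, we have $\sum_{i=0}^{2d}\xi_i^2\le9d$. Assume this for the moment, and write $\xi=(\xi_1,\dots,\xi_{2d})$. By duality and (a),

$$\min_{y\in F}\|y-\xi\|_\infty=\max\{z^T\xi:z\in F^\perp,\ \|z\|_1\le1\}\le3/\kappa.$$

Let $y^0$ attain the minimum. Every point of $y^0+(F\cap[-1,1]^{2d})$ is within $T$ of $\xi$ in each coordinate, so it satisfies all the rows. Thus $V_1(\Pi)\ge c_1d$.

Moreover, for $y\in\Pi$, the first $2d$ rows bound $\sum_iy_i^+$ by $O(d)$. The last row then gives $\|y\|_1=O(d)$. By (a), $\|y\|\le C_1\sqrt d$ throughout $\Pi$.

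(Edges are short) Consider pairs $(I,u)$, where $I$ is a set of $d$ linearly independent rows and $u$ is a unit edge direction of the cone defined by those rows. Keep only pairs with

$$\sum_iu_i^+\ge\kappa\sqrt d/2.$$

By (a), every edge of $\Pi$ has this form when viewed from at least one endpoint. The pairs and their angles $\gamma(I,u)$ do not depend on the right-hand sides.

Let $y_I$ be the point where the rows in $I$ are tight. Let $\mathcal E_I$ be the event that $y_I\in\Pi$ and $\|y_I\|\le C_1\sqrt d$. On this event, let $\ell(I,u)$ be the length of the edge leaving $y_I$ in direction $u$. By (b) and the preceding step,

$$\sum_{(I,u)}\gamma(I,u)\,E\big[\ell(I,u)\,1_{\mathcal E_I}\big]\ge\tfrac23c_1d.\tag{A-1}$$

We now use the conditioning argument of [12], but to bound edge lengths from above. Condition on the right-hand sides in $I$ and on $\mathcal E_I$, and write $y=y_I$. The remaining $B_i$ are independent, each conditioned only on $B_i\ge y_i$.

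Put $C_2=4C_1/\kappa$. At most $\kappa^2d/16$ coordinates have $y_i<-C_2$. By the Cauchy–Schwarz inequality, they contribute at most $\kappa\sqrt d/4$ to $\sum_iu_i^+$. So the coordinates with $u_i>0$ and $y_i\ge-C_2$ contribute at least $\kappa\sqrt d/4$. None of them belongs to $I$.

The hazard rate of $N(T,1)$ is increasing, so it is at least some $c_2>0$ on $[-C_2,\infty)$. For each of these coordinates and each $s>0$,

$$\mathrm{Prob}\{B_i\ge y_i+su_i\mid B_i\ge y_i\}\le e^{-c_2su_i}.$$

Hence the conditional probability that $\ell(I,u)\ge s$ is at most $\exp(-c_2\kappa s\sqrt d/4)$. The conditional mean length is therefore at most $C_3/\sqrt d$. With (A-1), this gives

$$\sum_{(I,u)}\gamma(I,u)\,\mathrm{Prob}(\mathcal E_I)\ge c_3d^{3/2}.\tag{A-2}$$

(The objective) Let $g_0$ and $a$ be standard normal vectors in $F$, independent of each other and of $\Pi$. The segment $\{g_0+\theta a:|\theta|\le1\}$ has independent, centered, spherical normal endpoints.

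When $y_I$ is feasible, the cost vectors minimized there form a simplicial cone. The pair $(I,u)$ corresponds to a facet of this cone, lying in $u^\perp$ and having normal measure $\gamma(I,u)$ there. The segment crosses $u^\perp$ with probability $1/2$. Given the components of its endpoints along $u$, the crossing point is a centered spherical normal vector in $u^\perp$. So the segment meets the facet with probability $\gamma(I,u)/2$.

This event is unchanged by positive scaling of $(g_0,a)$, so it is independent of $\|(g_0,a)\|$. That norm is at most $2\sqrt d$ with probability at least $1/2$. Almost surely, the segment meets at most two facets of each cone.

Let $Z_a$ count the vertices of norm at most $C_1\sqrt d$ that are optimal somewhere on the segment. By (A-2),

$$E\big[Z_a\,1_{\{\|a\|\le2\sqrt d\}}\big]\ge c_3d^{3/2}/8.$$

Fix an $a$ with $\|a\|\le2\sqrt d$ for which the conditional expectation of $Z_a$ is at least this large. Take $w=a/(2\sqrt d)$, $C_0=\max(C_1,2)$ and $c_0=c_3/8$. □
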